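# A Sharp Nonlinearity Condition for the Convergence Rate of the Steepest Descent Method and the Minimal Error Method for Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neubauer and Scherzer derived the rate $O(k^{-1/2})$ for the steepest descent and minimal error methods from the source condition $x^\dagger-x_0=F'(x^\dagger)^*v$ and a factorization $F'(x)=R_xF'(x^\dagger)$ with $\|R_x-I\|\le C\|x-x^\dagger\|$. We determine how far the last hypothesis can be weakened. If $\|R_x-I\|\le\omega(\|x-x^\dagger\|)$ with a nondecreasing $\omega\le\frac1{10}$, then the rate is guaranteed if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$. The same criterion governs the rate $O(\delta^{1/2})$ for noisy data. The counterexamples can be taken infinitely differentiable, they satisfy the tangential cone condition, and they defeat every stopping rule. For constant $\omega>0$ and operators with $p\ge3$ bounded continuous derivatives, the worst-case error is shown to be
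$$k^{-1/2}\exp\Big((1+o(1))\frac{(\ln\ln k)^2}{4\ln(p-1)}\Big),$$
the lower bound being attained for infinitely many $k$.

**Keywords:** *Nonlinear ill-posed problems, steepest descent method, minimal error method, Landweber iteration, lower bounds, square Dini condition*

**AMS subject classification:** 65 J 15, 65 J 20, 47 J 06

## 1. Introduction

This paper is concerned with the speed of gradient methods for an ill-posed equation

$$F(x)=y, \tag{1.1}$$

where $F$ acts between real Hilbert spaces $X$ and $Y$. We fix a solution $x^\dagger$ and suppose that $F$ is continuously Fréchet differentiable on a neighbourhood of a closed ball $\mathcal B=\mathcal B_\rho(x^\dagger)$ which contains the initial guess $x_0$. We write $K=F'(x^\dagger)$. Given data with $\|y^\delta-y\|\le\delta$, the methods have the form

$$x_{k+1}=x_k+\alpha_ks_k,\qquad s_k=-F'(x_k)^*r_k,\qquad r_k=F(x_k)-y^\delta. \tag{1.2}$$

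The choices

$$\alpha_k=\frac{\|s_k\|^2}{\|F'(x_k)s_k\|^2},\qquad \alpha_k=\frac{\|r_k\|^2}{\|s_k\|^2},\qquad \alpha_k=1 \tag{1.3}$$

give the *steepest descent method*, the *minimal error method* and *Landweber iteration*. For the last one we assume $\|F'\|\le1$ on $\mathcal B$. We write $x_k^\delta$ when the presence of noise is to be stressed. The *discrepancy principle* stops at

$$k_*=\min\{k:\|r_k\|\le\tau\delta\}. \tag{1.4}$$

If $\delta=0$ and $k_*$ is finite, the sequence of iterates is continued as a constant.

All three methods are known to converge under the *tangential cone condition*

$$\|F(x)-F(\tilde x)-F'(x)(x-\tilde x)\|\le\eta\|F(x)-F(\tilde x)\|\qquad(\eta<\tfrac12),$$

see [6, 8, 11]. For rates one uses the source condition

$$x^\dagger-x_0=K^*v \tag{1.5}$$

and a factorization with bounded linear operators $R_x:Y\to Y$,

$$F'(x)=R_xK,\qquad \|R_x-I\|\le\omega(\|x-x^\dagger\|)\qquad(x\in\mathcal B). \tag{1.6}$$

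The classical choice is $\omega(t)=Ct$. With it, Hanke, Neubauer and Scherzer [6] obtained rates for Landweber iteration. Neubauer and Scherzer [8] proved $\|x_k-x^\dagger\|=O(k^{-1/2})$ for the other two methods with exact data. Noisy data were treated for modified versions of these methods by George and Sabari [4]. Jin [7] obtained the rate $O(\delta^{1/2})$ for a large class of variable step sizes with a prescribed upper bound, in Banach spaces as well, and Gao, Lu and Tian [3] obtained it for an Anderson accelerated iteration. Both [3] and [7] retain $\omega(t)=Ct$.

Since (1.6) implies the tangential cone condition as soon as $\omega$ is small, one may ask whether any decay of $\omega$ is needed for the rate. Throughout, $\omega:[0,\infty)\to[0,\frac1{10}]$ is an arbitrary nondecreasing function. The number $\frac1{10}$ is the bound which the hypotheses of [8] provide on the ball containing the iterates. Put

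$$\Omega(t)=\int_t^1\frac{\omega(s)^2}{s}\,ds .$$

We will show, for each of the three methods, that the rate $O(k^{-1/2})$ holds for all problems satisfying (1.5) and (1.6) *if and only if*

$$\Omega(0)<\infty. \tag{1.7}$$

The same is true of the rate $O(\delta^{1/2})$ under (1.4), with the usual lower bound on $\tau$. If (1.7) fails, no other stopping rule restores this rate, even if $F$ is infinitely differentiable and $x^\dagger-x_0$ is a finite combination of singular vectors of $K$. In particular, $R_x\to I$ is not enough.

We also measure the loss. Let $\omega(t)=c|\ln t|^{-\beta}$ for small $t$, where $c>0$, and let $F$ have $p$ bounded continuous derivatives. In the worst case $k^{-1/2}$ is multiplied by the following factor.

| modulus | smoothness | factor |
|---|---|---|
| $\beta>\frac12$ | $p\ge1$ | $O(1)$ |
| $\beta=\frac12$ | $p=2$ | $(\ln k)^{\Theta(1)}$ |
| $0<\beta<\frac12$ | $p=2$ | $\exp\Theta\big((\ln k)^{1-2\beta}\big)$ |
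| $0\le\beta<\frac12$ | $p\ge3$ | $\exp\Big(\dfrac{1-2\beta+o(1)}{4\ln(p-1)}(\ln\ln k)^2\Big)$ |

The upper bounds hold for all large $k$, and each lower bound is attained by a single problem for infinitely many $k$. Section 2 contains the upper bounds. In Section 3 we construct the examples.

## 2. Convergence rate results

The proof in [8], which builds on the linear theory of Gilyazov [5], shows that the source element of the error stays bounded. We follow this plan, but estimate how fast the source element can grow.

In this section (1.5) and (1.6) are assumed, $x_k$ is produced by one of the methods (1.3), and

$$\tau>2\,\frac{1+\eta}{1-2\eta},\qquad\text{where}\quad \eta=\frac{2\bar\omega}{1-\bar\omega},\quad\bar\omega=\sup\omega .$$

Every $\tau>4.4$ qualifies. Constants $C$ may depend on the problem and on $\tau$, but not on $k$, $\delta$ or $y^\delta$. We abbreviate

$$e_k=x_k-x^\dagger,\qquad d_k=\|e_k\|,\qquad u_k=Ke_k .$$

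We begin with the familiar monotonicity of the error (cf. [8, 11]).

**Proposition 2.1.** *For $k<k_*$ the step (1.2) is well defined, $d_{k+1}\le d_k$, and*

$$\underline\alpha\le\alpha_k\le\|r_k\|^2/\|s_k\|^2 \tag{2.1}$$

*with a constant $\underline\alpha>0$. If $\delta>0$, then $k_*<\infty$.*

**Proof.** Let $x_k\in\mathcal B$. Integration of (1.6) gives

$$\|F(x_k)-y-u_k\|\le\omega(d_k)\|u_k\|, \tag{2.2}$$

and hence $(1-\bar\omega)\|u_k\|\le\|r_k\|+\delta$. With $c=1-2\eta-2(1+\eta)/\tau>0$ it follows that

$$\|r_k-F'(x_k)e_k\|\le2\bar\omega\|u_k\|+\delta\le\tfrac12(1-c)\|r_k\| .$$

Thus $\langle s_k,e_k\rangle<0$ and $\langle F'(x_k)s_k,r_k\rangle=-\|s_k\|^2\ne0$, so the step is defined. The last identity and the Cauchy–Schwarz inequality give the upper bound in (2.1) for steepest descent. For the other two methods it is immediate. The lower bound follows from $\|F'(x_k)\|\le1.1\|K\|$. Finally,

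$$d_{k+1}^2-d_k^2\le\alpha_k\big(\|r_k\|^2-2\langle F'(x_k)e_k,r_k\rangle\big)\le-c\,\alpha_k\|r_k\|^2 ,$$

and the assertions follow by induction and summation. ∎

As in [7], we write $e_k=K^*w_k$ with

$$w_0=-v,\qquad w_{k+1}=w_k-\alpha_kR_{x_k}^*r_k ,$$

and we put $z_k=\|w_k\|$. Then

$$d_k^2=\langle w_k,u_k\rangle\le z_k\|u_k\|. \tag{2.3}$$

Let $M=\max(100,2\tau+2)$, and let $\hat k\le\infty$ be the first index with $d_k^2\le Mz_k\delta$. By (2.2) and (2.3) we have $\hat k\le k_*$, and $\|u_k\|>100\delta$ for $k<\hat k$. For these $k$ set

$$q_k=1-\frac{d_{k+1}^2}{d_k^2},\qquad h_k=(R_{x_k}^*-I)r_k+\big(F(x_k)-y-u_k\big).$$

For $\sigma\ge0$ let $E_\sigma$ be the spectral projection of $KK^*$ for $[\sigma^2,\infty)$. In particular, $E_0=I$.

**Lemma 2.2.** *Let $k<\hat k$. Then*

$$\|h_k\|\le2.11\,\omega(d_k)\|u_k\|,\qquad \alpha_k\|u_k\|^2\le3.2\,q_kd_k^2 . \tag{2.4}$$

*If $\sigma z_k\le d_k/10$, then also*

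$$\|E_\sigma w_{k+1}\|^2\le\|E_\sigma w_k\|^2+\alpha_k\big(2\|E_\sigma w_k\|\,\|E_\sigma h_k\|-0.66\,d_k^2\big). \tag{2.5}$$

**Proof.** By (2.2), $\|r_k\|\le1.11\|u_k\|$, and the bound for $h_k$ follows. The vector $g=R_{x_k}^*r_k=u_k+h_k+y-y^\delta$ therefore satisfies $\|g-u_k\|\le0.221\|u_k\|$. Since $s_k=-K^*g$, inequality (2.1) yields

$$d_k^2-d_{k+1}^2\ge\alpha_k\big(2\langle g,u_k\rangle-\|r_k\|^2\big)\ge0.32\,\alpha_k\|u_k\|^2 .$$

This proves (2.4). Moreover,

$$\|s_k\|d_k\ge\langle g,u_k\rangle\ge(1-0.221^2)^{1/2}\|g\|\,\|u_k\|,$$

so that (2.1) gives $\alpha_k\|g\|^2\le1.3\,d_k^2$. We also have

$$\langle E_\sigma w_k,u_k\rangle\ge d_k^2-\sigma^2z_k^2\ge0.99\,d_k^2,\qquad z_k\delta\le0.01\,d_k^2 .$$

Inserting these three bounds into the expansion of $\|E_\sigma(w_k-\alpha_kg)\|^2$ gives (2.5). ∎

We will sum these estimates by means of the inequality

$$\sum_{k=i}^{n-1}G(d_k)\,q_k\le2\int_{d_{n-1}}^{2d_i}\frac{G(t)}t\,dt\qquad(i<n\le\hat k), \tag{2.6}$$

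valid for nondecreasing $G\ge0$. To see it, note that the intervals $(\max(2d_{k+1},d_k),2d_k]$ are disjoint. On the $k$-th of them $G\ge G(d_k)$, and the integral of $2/t$ over it is at least $q_k$.

**Lemma 2.3.** *For $1\le n\le\hat k$ one has $z_n\le C\exp(22\,\Omega(d_{n-1}))$. In particular, if $k\le\hat k$ and $d_k>0$, then*

$$z_k\le C\exp(22\,\Omega(d_k))\qquad\text{and}\qquad z_k\le Cd_k^{-0.22}. \tag{2.7}$$

**Proof.** Take $\sigma=0$ in (2.5) and use $2z_k\|h_k\|-0.66\,d_k^2\le z_k^2\|h_k\|^2/(0.66\,d_k^2)$. With (2.4) this gives

$$z_{k+1}^2\le\big(1+22\,\omega(d_k)^2q_k\big)z_k^2 .$$

Now multiply these inequalities and apply (2.6). The last bound in (2.7) uses $\omega^2\le0.01$. ∎

For smoother operators much more is true. The reason is that $R_x-I$ is then small except on singular vectors whose singular value is of order $\|x-x^\dagger\|^{p-1}$ or less. For an integer $p\ge3$ and $0\le\beta<\frac12$ put

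$$\Gamma_{p,\beta}=\frac{1-2\beta}{4\ln(p-1)} .$$

For $\Gamma>0$ let $Z_\Gamma(t)=\exp\big(\Gamma(\ln\ln\frac1t)^2\big)$ if $t\le1/e$, and $Z_\Gamma(t)=1$ otherwise.

**Lemma 2.4.** *Let $F$ have $p\ge3$ bounded continuous derivatives on $\mathcal B$, and let $\omega(t)=O(|\ln t|^{-\beta})$ as $t\to0$, where $0\le\beta<\frac12$. Then for every $\Gamma>\Gamma_{p,\beta}$ there is a $C$ such that $z_k\le CZ_\Gamma(d_k)$ whenever $k\le\hat k$ and $d_k>0$.*

**Proof.** Put $b=p-1\ge2$. We use the classical interpolation inequality (see, e.g., [9])

$$\|\phi'\|_\infty\le C_{b,\rho}\big(\|\phi\|_\infty^{1-1/b}\|\phi^{(b)}\|_\infty^{1/b}+\|\phi\|_\infty\big)\qquad(\phi\in C^b[0,\rho]).$$

Apply it to $\phi(t)=\langle(F'(x^\dagger+te)-K)g,f\rangle$ with unit vectors $e$ and $f$. Here $\phi(0)=0$, $|\phi|\le\|Kg\|$ and $|\phi^{(b)}|\le C\|g\|$. Hence

$$\|(F'(x)-K)g\|\le C\|x-x^\dagger\|\,\|Kg\|^{1-1/b}\|g\|^{1/b}\qquad(x\in\mathcal B,\ g\in X). \tag{2.8}$$

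For $\sigma>0$, every element of the range of $E_\sigma$ has the form $Kg$ with $\|g\|\le\|Kg\|/\sigma$. Thus $\|(R_{x_k}-I)E_\sigma\|\le Cd_k\sigma^{-1/b}$. Integrating (2.8) with $g=e_k$ and using (2.3) and (2.7), we also get

$$\|F(x_k)-y-u_k\|\le Cd_k(z_k/d_k)^{1/b}\|u_k\|\le Cd_k^{1/3}\|u_k\|.$$

Together these bounds give

$$\|E_\sigma h_k\|\le C\big(d_k\sigma^{-1/b}+d_k^{1/3}\big)\|u_k\|\qquad(k<\hat k). \tag{2.9}$$

Suppose now that $z_k\le Cd_k^{-\gamma}$ is known for some $\gamma\in(0,0.22]$. Choose $t_0\le1/e$ so small that $10z_k\le d_k^{-2\gamma}$ whenever $k\le\hat k$ and $0<d_k\le t_0$.

Let $i<\hat k$ satisfy $d_i\le t_0$, and put $\sigma=d_i^b$. Then $\sigma z_i\le d_i/10$. Let $i'\le\hat k$ be the first index $k>i$ with $\sigma z_k>d_k/10$ or $k=\hat k$. For $i\le k<i'$, estimates (2.4), (2.5) and (2.9) imply

$$\|E_\sigma w_{k+1}\|^2+0.33\,\alpha_kd_k^2\le\Big(1+C\big(d_k^2/d_i^2+d_k^{2/3}\big)q_k\Big)\|E_\sigma w_k\|^2 .$$

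By (2.6) the product of the factors on the right is bounded independently of $i$. Therefore

$$\sum_{i\le k<i'}\alpha_kd_k^2\le Cz_i^2 .$$

On the other hand, (2.5) with $\sigma=0$ gives $z_{k+1}\le z_k+\alpha_k\|h_k\|$. For $i<n\le i'$ with $d_n>0$, the Cauchy–Schwarz inequality, (2.4) and (2.6) now yield

$$z_n\le z_i+C\Big(\sum_{k=i}^{n-1}\alpha_kd_k^2\Big)^{1/2}\Big(\sum_{k=i}^{n-1}\omega(d_k)^2q_k\Big)^{1/2}\le Cz_i\Big(\ln\frac1{d_n}\Big)^{1/2-\beta}. \tag{2.10}$$

Let $i_0$ be the first index with $d_k\le t_0$ or $k=\hat k$, and put $i_{\mu+1}=i_\mu'$ as long as $i_\mu<\hat k$. By Lemma 2.3, $z_n\le C$ for $n\le i_0$. Let $i_m<n\le i_{m+1}$ and $d_n>0$, and write $\ell=\ln(1/d_n)$ and $\ell_\mu=\ln(1/d_{i_\mu})$. For $1\le\mu\le m$ we have $d_{i_\mu}<10z_{i_\mu}d_{i_{\mu-1}}^b$, and hence

$$\ell_\mu\ge b_\gamma\ell_{\mu-1},\qquad b_\gamma=\frac b{1+2\gamma}>1 .$$

It follows that $1\le\ell_\mu\le b_\gamma^{\mu-m}\ell$ and $m\le\ln\ell/\ln b_\gamma$. Repeated use of (2.10) gives

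$$\ln z_n\le C(m+1)+\Big(\frac12-\beta\Big)\Big(\ln\ell+\sum_{\mu=1}^m\ln\ell_\mu\Big)\le\frac{1-2\beta}{4\ln b_\gamma}(\ln\ell)^2+C(1+\ln\ell).$$

By (2.7) this estimate is available for $\gamma=0.22$. It then shows that $z_k\le C_\gamma d_k^{-\gamma}$ for every $\gamma>0$. A second application with sufficiently small $\gamma$ proves the lemma. ∎

The rates follow from these bounds.

**Theorem 2.5.** *Let (1.5) and (1.6) hold, and let $\tau$ be as above. For each of the methods (1.3) one has, for exact and for noisy data respectively,*

$$\|x_k-x^\dagger\|=O\big(k^{-1/2}Z(k^{-1/2})\big),\qquad \|x_{k_*}^\delta-x^\dagger\|=O\Big(\sqrt{\delta\,Z(\delta^{1/2})}\Big) \tag{2.11}$$

*with $Z=\exp(22\,\Omega)$. In particular, (1.7) implies the rates $O(k^{-1/2})$ and $O(\delta^{1/2})$. Under the hypotheses of Lemma 2.4, (2.11) also holds with $Z=Z_\Gamma$ for every $\Gamma>\Gamma_{p,\beta}$.*

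**Proof.** In both cases $Z$ is nonincreasing, $Z\ge1$ on $(0,1]$, and $z_k\le CZ(d_k)$ for $k\le\hat k$ with $d_k>0$.

Let $\delta=0$. Only indices $n$ with $d_n\ge n^{-1/2}$ need to be considered. For $k<n$, estimates (2.3) and (2.4) give

$$\frac1{d_{k+1}^2}-\frac1{d_k^2}\ge\frac{q_k}{d_k^2}\ge\frac{\underline\alpha}{3.2\,z_k^2}\ge\frac1{CZ(n^{-1/2})^2}.$$

Summation proves the first rate.

Let $0<\delta\le1$. We may suppose $d_{k_*}\ge\delta^{1/2}$, and then

$$d_{k_*}^2\le d_{\hat k}^2\le M\delta z_{\hat k}\le C\delta Z(\delta^{1/2}).\qquad∎$$

## 3. A family of examples

We now construct problems on which the source element does grow. The singular vectors of $K$ are arranged in blocks. While the iteration removes the error components of one block, one after another, the nonlinearity passes a small fraction of each on to the next block. These contributions all point in the same direction, so their sum can exceed the norm of the source element they came from. Smooth cut-offs which activate coordinates in succession are familiar from lower bounds in optimization (cf. [2]).

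Put

$$\sigma_j=4^{-j},\qquad\lambda_j=\sigma_j^2,\qquad\varepsilon_j=\tfrac14\omega(16^{-j}),$$

and call $j\ge1$ *admissible* if $\varepsilon_j\ge1/j$. Let $I_1,I_2,\dots$ be finite nonempty sets of admissible indices, with $n_m=\min I_m$ and $l_m=\max I_m<n_{m+1}$, and let $J$ be their union. Given numbers $1=A_1\le A_2\le\dots$, define for $j\in I_m$

$$a_j=\begin{cases}A_m&(j=n_m)\\ A_m\varepsilon_j&(j>n_m),\end{cases}\qquad b_j=\sigma_ja_j ,$$

and put $\Lambda_m=\sum_{j\in I_m}\varepsilon_j^2$ and $\sigma_m'=\sigma_{n_{m+1}}$. We require

$$A_{m+1}(1+\Lambda_{m+1})^{1/2}\le A_m\Lambda_m \tag{3.1}$$

and

$$\sigma_{n_1}+\sum_{m\ge1}\frac{b_{n_{m+1}}}{b_{l_m}}\le\kappa, \tag{3.2}$$

where $\kappa$ is a sufficiently small absolute constant. The blocks will be chosen in the proof of Theorem 3.4. Note that $b_j$ decreases by a factor of at least $4$ from one index of $J$ to the next, and that

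$$\sum_m\sigma_m'/\sigma_{l_m}\le\kappa,\qquad b_j\ge4^{-j}/j\ge4\cdot16^{-j}.$$

Let $X=Y$ have the orthonormal basis $\varphi_j$, $j\in\{0,1\}\cup J$, and let $K\varphi_j=\sigma_j\varphi_j$. For $j\in J$ we use the coordinates $\xi_j=\langle x,\varphi_j\rangle/b_j$. Subscripts of $\xi$ always range over $J$. Set

$$D_m=\sum_{j\in I_m}\varepsilon_ja_j\ge A_m\Lambda_m,\qquad f_m=\frac1{D_m}\sum_{i\in I_{m+1}}a_i\varphi_i .$$

By (3.1), $\|f_m\|\le1$. Fix three functions in $C^\infty(\mathbb R)$:

- $\psi$ is supported in $[\frac14,\frac34]$, with $0\le\psi\le3$ and $\int\psi=1$;
- $\zeta$ takes values in $[0,1]$, equals $1$ on $(-\infty,\frac1{100}]$ and vanishes on $[\frac1{20},\infty)$;
- $\theta$ has compact support, $|\theta'|\le1$, and $\theta(t)=t$ for $|t|\le1$.

Up to the end of Lemma 3.3, the constants in $O(\cdot)$ depend only on these functions. For $j\in I_m$ define

$$N_j(x)=\varepsilon_j\sigma_m'b_j\;\psi(\xi_j)\,\zeta\Big(\sum_{i<j}\xi_i^2\Big)\,\theta\Big(\frac{\langle Kx,f_m\rangle}{\sigma_m'b_j}\Big)\,\varphi_j .$$

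Our problem is

$$F(x)=Kx-\sum_{j\in J}N_j(x),\qquad y=0,\qquad x_0=\tfrac18\varphi_0+\varphi_1+\sum_{j\in I_1}b_j\varphi_j , \tag{3.3}$$

with $x^\dagger=0$ and $\rho=2$. The components along $\varphi_0$ and $\varphi_1$ serve to keep the adaptive step sizes bounded.

**Proposition 3.1.** *The operator $F$ has two bounded continuous derivatives on $X$, with $F'(0)=K$ and $\|F'\|\le1$, and $0$ is its only zero. Conditions (1.5) and (1.6) hold, the latter on all of $X$. If $\sigma_m'b_{l_m}^{1-p}\to0$, then $F$ has $p$ bounded continuous derivatives.*

**Proof.** The map $N_j$ and all its derivatives vanish outside the closed set

$$S_j=\Big\{x:\tfrac14\le\xi_j\le\tfrac34,\ \sum_{i<j}\xi_i^2\le\tfrac1{20}\Big\}.$$

These sets do not contain $0$, and they are pairwise disjoint because $\frac1{16}>\frac1{20}$. The linear maps $x\mapsto(\xi_i)_{i\le j}$ and $x\mapsto\langle Kx,f_m\rangle/(\sigma_m'b_j)$ have norm at most $1/b_j$. Hence

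$$\|N_j^{(q)}\|\le C_q\,\varepsilon_j\sigma_m'b_j^{1-q}\quad(q\ge0),\qquad\text{in particular}\quad\|N_j''\|=O\Big(\frac{\sigma_m'}{A_m\sigma_j}\Big). \tag{3.4}$$

By disjointness, the series of $q$-th derivatives converges uniformly whenever these bounds tend to zero. This proves the assertions on smoothness.

Let $x\in S_j$. The gradient of the product $\psi\zeta$ has norm $O(1/b_j)$ and lies in the span of the $\varphi_i$ with $i\le j$, on which $K^{-1}$ has norm $1/\sigma_j$. Therefore $N_j'(x)g=\langle Kg,v_x\rangle\varphi_j$ with

$$\|v_x\|\le\varepsilon_j\big(3+O(\sigma_m'/\sigma_j)\big)\le4\varepsilon_j\le\omega(\|x\|),$$

where we used $\|x\|\ge b_j/4\ge16^{-j}$. Thus (1.6) holds with $R_x=I-\langle\cdot,v_x\rangle\varphi_j$ on $S_j$ and $R_x=I$ outside these sets. In particular, $\|F(x)\|\ge0.9\|Kx\|$.

Finally, $F$ is the direct sum of $K$ on the span of $\varphi_0,\varphi_1$ and of a map on the orthogonal complement whose derivative has norm at most $1.1\kappa$. So $\|F'\|\le1$. Condition (1.5) holds because $x_0$ is a finite combination of the $\varphi_j$. ∎

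We consider exact data, for which we put $m_*=n_*=\infty$, and the noisy data

$$y^\delta=\delta\varphi_{n_*},\qquad\delta=A_{m_*}\lambda_{n_*},\qquad n_*=n_{m_*}\qquad(2\le m_*<\infty). \tag{3.5}$$

Here $\delta=\sigma_{n_*}b_{n_*}\to0$ as $m_*\to\infty$. The iteration is not stopped. Let $P$ be the orthogonal projection onto the closed span of $\{\varphi_j:j\in J\}$, and let $L_k$ be the maximum of $\|F''\|$ on the segment $[x_k,x_{k+1}]$. We first follow the iteration for arbitrary step sizes in a fixed interval.

**Lemma 3.2.** *Let (1.2) be applied to (3.3) with any step sizes $\alpha_k\in[1,9]$. For exact data,*

$$\|x_k\|\ge\tfrac1{10}A_mk^{-1/2}\qquad(k=16^{n_m}/64,\ m\ge1). \tag{3.6}$$

*For the data (3.5),*

$$\inf_k\|x_k^\delta\|\ge\tfrac12(A_{m_*}\delta)^{1/2}. \tag{3.7}$$

*In both cases $\sum_kL_k\|Pr_k\|=O(\kappa)$.*

**Proof.** Put $t_k=\sum_{i<k}\alpha_i$, and note that $\alpha_k\lambda_i\le9\kappa^2$ for $i\in J$. If $x_k$ lies in none of the sets $S_j$, the step is *linear*:

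$$\xi_i\mapsto(1-\alpha_k\lambda_i)\xi_i\quad(i\ne n_*),\qquad \xi_{n_*}\mapsto(1-\alpha_k\lambda_{n_*})\xi_{n_*}+\alpha_k\lambda_{n_*}. \tag{3.8}$$

We speak of a *transfer step* from $j\in I_m$, $m<m_*$, if $x_k\in S_j$, the argument of $\zeta$ in $N_j$ is less than $\frac1{100}$, and the argument of $\theta$ has modulus less than $1$. Near such a point $N_j(x)=\varepsilon_j\psi(\xi_j)\langle Kx,f_m\rangle\varphi_j$. With

$$\mu=\frac{\varepsilon_j\langle Kx_k,f_m\rangle}{\sigma_jb_j}=O(\kappa)$$

we have $\langle r_k,\varphi_j\rangle=\sigma_jb_j(\xi_j-\mu\psi(\xi_j))$. Differentiation shows that (3.8) changes in just two respects. The coordinate $\xi_j$ becomes

$$\xi_j^+=\xi_j-\alpha_k\lambda_j\big(\xi_j-\mu\psi(\xi_j)\big)\big(1-\mu\psi'(\xi_j)\big)=\big(1-(1+O(\kappa))\alpha_k\lambda_j\big)\xi_j ,$$

and each $\xi_i$ with $i\in I_{m+1}$ receives the additional amount

$$\pi_k=\frac{\varepsilon_ja_j}{D_m}\cdot\frac{\psi(\xi_j)(\xi_j-\xi_j^+)}{1-\mu\psi'(\xi_j)}\ge0. \tag{3.9}$$

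We claim that there are indices $0=k_1<k_2<\dots$, defined for all finite $m\le m_*$, such that at $k=k_m$

$$\begin{gathered}
0\le\xi_i<\tfrac14\ \ (i<n_m),\qquad|\xi_i-1|\le0.01\ \ (i\in I_m),\\
0\le\xi_i\le\lambda_it_k\ \ (i>l_m),\qquad t_k\le2\kappa^2/\lambda_{n_m}.
\end{gathered} \tag{3.10}$$

This is true for $m=1$. Assume it for some $m<m_*$. Let $k_{m+1}$ be the first later index with $\xi_{l_m}<\frac14$, and call the steps $k_m\le k<k_{m+1}$ *phase $m$*.

We show by induction that each step of phase $m$ is linear or a transfer step from $I_m$. If this is so for the steps leading from $x_{k_m}$ to $x_k$, then with $T=t_k-t_{k_m}$

$$0\le\xi_i\le1.01e^{-0.99\lambda_iT}\ \ (i\le l_m),\qquad \xi_j\ge0.99e^{-1.01\lambda_jT}\ \ (j\in I_m). \tag{3.11}$$

In particular, $\xi_{l_m}\ge\frac14$ forces $\lambda_{l_m}T\le1.42$. Thus $t_k\le2/\lambda_{l_m}$, also after the last step of the phase.

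For fixed $j\in I_m$ the values of $\xi_j$ decrease in steps of size $O(\kappa)$. The terms $\psi(\xi_j)(\xi_j-\xi_j^+)$ in (3.9) therefore belong to a Riemann sum for $\int\psi=1$ with mesh $O(\kappa)$. By the definition of $D_m$, the sum $\Pi$ of the amounts (3.9) received so far is at most $1+O(\kappa)$. Since $\lambda_it_k\le2\kappa^2$ for $i>l_m$, we obtain

$$\xi_i=\Pi+O(\kappa^2)\qquad(i\in I_{m+1}). \tag{3.12}$$

Consequently $\langle Kx_k,f_m\rangle=O(\sigma_m'b_{n_{m+1}})$, and the argument of $\theta$ in $N_j$ is $O(\kappa)$ for all $j\in I_m$.

Now let $k<k_{m+1}$. Then $x_k\notin S_i$ for $i<n_m$, because $\xi_i<\frac14$. Also $x_k\notin S_i$ for $i>l_m$, because $\xi_{l_m}\ge\frac14$. If $j\in I_m$ and $\xi_j\le0.76$, then $\lambda_jT\ge\frac14$ by (3.11), and hence

$$\sum_{i<j}\xi_i^2\le1.01^2\sum_{q\ge1}e^{-0.495\cdot16^q}<\tfrac1{100}.$$

So the next step is a transfer step from $j$ if $\xi_j\in[\frac14,\frac34]$ for some $j\in I_m$, and it is linear otherwise. This completes the induction, and it shows that $k_{m+1}$ is finite.

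At $k=k_{m+1}$ we have $\lambda_{l_m}T>1$, so $\xi_j<\frac14$ for all $j\le l_m$ by (3.11). Every Riemann sum is then complete, and $\Pi=1+O(\kappa)$. Together with (3.8) and (3.12) this proves (3.10) for $m+1$.

For (3.6) take $k=1/(64\lambda_{n_m})$. Then $k\ge t_{k_m}\ge k_m$ and $\lambda_{n_m}T\le\frac9{64}$. By (3.11), phase $m$ has not yet ended and $\xi_{n_m}\ge0.8$. Thus $\|x_k\|\ge0.8A_m\sigma_{n_m}=\frac1{10}A_mk^{-1/2}$.

For (3.7) note that $\|x_k\|\ge b_{l_m}/4\ge b_{n_*}$ during each phase $m<m_*$. From $k_{m_*}$ on, the conditions $0\le\xi_i<\frac14$ for $i<n_*$ and $|\xi_{n_*}-1|\le0.01$ exclude all the sets $S_j$, and (3.8) preserves them. For $k\ge k_{m_*}$ we therefore have $L_k=0$ and $\|x_k\|\ge0.99\,b_{n_*}=0.99(A_{m_*}\delta)^{1/2}$.

It remains to estimate the sum. On a segment $[x_k,x_{k+1}]$ of phase $m$ we have $\xi_i<\frac14$ for $i<n_m$ and $\xi_{l_m}\ge0.24$. Hence the segment can meet $S_j$ only if $j\in I_m$. In that case $\frac14\le\xi_j\le0.76$ at $x_k$, so $\frac14\le\lambda_jT\le\frac32$. This happens for at most $2/\lambda_j$ indices $k$, and for these

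$$\|Pr_k\|\le1.01A_m\sum_{i\le j}\lambda_ie^{-0.99\lambda_i/(4\lambda_j)}+O(\sigma_jb_j)=O(A_m\lambda_j).$$

The term $O(\sigma_jb_j)$ covers the coordinates $i>j$, the data and the nonlinear term. With (3.4) we arrive at

$$\sum_kL_k\|Pr_k\|=O\Big(\sum_m\sum_{j\in I_m}\frac{\sigma_m'}{\sigma_j}\Big)=O(\kappa).\qquad∎$$

Next we show that the adaptive methods cannot escape by taking long steps. For linear problems, the variance of the normalized spectral distribution of the gradient does not decrease under steepest descent. This goes back to Akaike [1], and Pronzato, Wynn and Zhigljavsky [10] treat a family of methods in Hilbert space. We need a perturbed form of this fact.

**Lemma 3.3.** *For problem (3.3), with exact data or the data (3.5), the steepest descent and minimal error methods are well defined and satisfy $1\le\alpha_k\le9$ for all $k$.*

**Proof.** For steepest descent put $Q_k=s_k$ and $B_k=F'(x_k)^*F'(x_k)$. For the minimal error method put $Q_k=r_k$ and $B_k=F'(x_k)F'(x_k)^*$. With $U_k=Q_k/\|Q_k\|$, in both cases $0\le B_k\le I$ and $\alpha_k^{-1}=\langle B_kU_k,U_k\rangle$. Let

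$$\Delta_k=\|(B_k-\alpha_k^{-1})U_k\| .$$

Since $\Delta_k^2\le\|B_kU_k\|^2\le\alpha_k^{-1}\le1$, it suffices to prove $Q_k\ne0$ and $\Delta_k\ge\frac13$.

We have $r_0=\frac18\varphi_0+\frac14\varphi_1+O(\kappa)$ and $-s_0=\frac18\varphi_0+\frac1{16}\varphi_1+O(\kappa)$. For both methods this gives

$$\Delta_0=\tfrac25\cdot\tfrac{15}{16}+O(\kappa)=\tfrac38+O(\kappa).$$

Suppose that the claim holds for $k\le n$, and put $\eta_k=27L_k\|Pr_k\|$. Lemma 3.2, applied with $\alpha_k=1$ for $k>n$, gives $\sum_{k\le n}\eta_k=O(\kappa)$.

The operator $F'(x)$ commutes with $P$ and depends only on $Px$, and differences of its values have range in $PX$. In particular $\|Ps_k\|\le\|Pr_k\|$, and for $x\in[x_k,x_{k+1}]$

$$\|F'(x)-F'(x_k)\|\le9L_k\min(\|Pr_k\|,\|s_k\|).$$

It follows that

$$\begin{aligned}
\|r_{k+1}-r_k-\alpha_kF'(x_k)s_k\|&\le\tfrac13\alpha_k\eta_k\|s_k\|,\\
\|(F'(x_{k+1})-F'(x_k))^*r_k\|&\le\tfrac13\eta_k\|s_k\|,\\
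\|F'(x_{k+1})-F'(x_k)\|&\le\tfrac13\eta_k .
\end{aligned}$$

For either method these estimates imply

$$\|Q_{k+1}-(I-\alpha_kB_k)Q_k\|\le\alpha_k\eta_k\|Q_k\|,\qquad\|B_{k+1}-B_k\|\le\eta_k. \tag{3.13}$$

The unit vector $V=(\alpha_k^{-1}-B_k)U_k/\Delta_k$ is orthogonal to $U_k$, and $\langle B_kV,U_k\rangle=-\Delta_k$. By (3.13), $Q_{k+1}\ne0$ and $\|U_{k+1}-V\|\le2\eta_k/\Delta_k\le6\eta_k$. With $c=\langle B_{k+1}U_{k+1},U_{k+1}\rangle\in[0,1]$ we get

$$\Delta_k=|\langle(B_k-c)V,U_k\rangle|\le\|(B_k-c)V\|\le\Delta_{k+1}+7\eta_k .$$

Summation gives $\Delta_{n+1}\ge\frac38-O(\kappa)\ge\frac13$. ∎

We come to the main result. We say that a problem *loses the factor $Z$* if each of the three methods (1.3) has the following two properties, which are the counterparts of (2.11).

- For exact data, $\|x_k-x^\dagger\|\ge k^{-1/2}Z(k^{-1/2})$ for infinitely many $k$.
- For a sequence of data with $\|y^\delta-y\|=\delta\to0$, one has $\inf_k\|x_k^\delta-x^\dagger\|\ge\sqrt{\delta Z(\delta^{1/2})}$.

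**Theorem 3.4.** *Let $\Omega(0)=\infty$. In each of the following cases there is a problem satisfying (1.5) and (1.6) with the stated properties. Its derivative $K$ is compact and injective, and $x^\dagger-x_0$ is a finite combination of singular vectors of $K$.*

**(a)** *Without further assumptions on $\omega$, the operator $F$ has bounded continuous derivatives of all orders, and each of the methods (1.3) satisfies*

$$\limsup_{k\to\infty}k^{1/2}\|x_k-x^\dagger\|=\infty,\qquad \delta^{-1/2}\inf_k\|x_k^\delta-x^\dagger\|\to\infty ,$$

*for exact data and for a suitable sequence of data with $\delta\to0$, respectively.*

**(b)** *If $\omega(t)^2=O(1/\ln\ln\frac1t)$ as $t\to0$, then $F$ has two bounded continuous derivatives, and the problem loses the factor $\exp(c\,\Omega)$ for some $c>0$.*

**(c)** *If $p\ge3$, $0\le\beta<\frac12$ and $\omega(t)\ge c_0|\ln t|^{-\beta}$ for small $t>0$, where $c_0>0$, then $F$ has $p$ bounded continuous derivatives, and the problem loses the factor $Z_\Gamma$ for every $0<\Gamma<\Gamma_{p,\beta}$.*

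**Proof.** By Lemma 3.3, the bounds (3.6) and (3.7) apply to all three methods. It remains to choose the blocks. To verify (3.2) we use

$$\frac{b_{n_{m+1}}}{b_{l_m}}\le\frac{A_{m+1}}{A_m}\,l_m\,4^{l_m-n_{m+1}}. \tag{3.14}$$

The monotonicity of $\omega$ gives

$$\Omega(16^{-n})\le45\sum_{j=0}^{n-1}\varepsilon_j^2 . \tag{3.15}$$

Since $\varepsilon_j<1/j$ for inadmissible $j$, the sum of $\varepsilon_j^2$ over the admissible indices diverges.

(a) Let $A_m=2^{m-1}$. Starting from an admissible $n_m$, collect successive admissible indices into $I_m$ until $\Lambda_m\ge5$ for the first time. Then $\Lambda_m\le5.01$, and (3.1) holds because $2\sqrt{6.01}<5$. Let $n_{m+1}$ be the first admissible index not smaller than $l_m^2$.

By (3.14), condition (3.2) holds if $n_1$ is large. For every $p$ we have $\sigma_m'b_{l_m}^{1-p}\le4^{-l_m^2}16^{pl_m}\to0$, so Proposition 3.1 gives the smoothness. Since $A_m\to\infty$, the assertion follows from (3.6) and (3.7).

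(b) Proceed as in (a), but let $n_{m+1}$ be the first admissible index not smaller than $l_m+3\ln l_m$. The right-hand side of (3.14) is at most $2l_m^{-3}$, so (3.2) holds for large $n_1$.

Now $\varepsilon_j^2=O(1/\ln j)$. Hence the admissible indices omitted between two consecutive blocks contribute a bounded amount to $\sum\varepsilon_j^2$, and (3.15) gives $\Omega(16^{-n_m})=O(m)$. The numbers $k^{-1/2}$ in (3.6) and $\delta^{1/2}$ in (3.5), with $m_*=m$, are at least $16^{-n_m}$. At these points $\exp(c\,\Omega)\le A_m/10$ if $c$ is small and $m$ is large. This proves the assertion.

(c) After decreasing $\omega$ we may assume $\varepsilon_j=c_1j^{-\beta}$ for large $j$, with $c_1>0$. All large indices are then admissible. Starting from a large $n_1$, put

$$I_m=\{n_m,\dots,l_m\},\qquad l_m=n_m+\Big\lfloor\frac{n_m}{\ln n_m}\Big\rfloor,\qquad n_{m+1}=(p-1)l_m+\big\lceil\sqrt{l_m}\,\big\rceil ,$$

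and define $A_{m+1}$ by equality in (3.1). Then $\Lambda_m$ and $\Lambda_{m+1}$ are both of exact order $n_m^{1-2\beta}/\ln n_m$. Hence

$$1\le\frac{A_{m+1}}{A_m}=n_m^{1/2-\beta+o(1)}\le l_m .$$

The right-hand side of (3.14) is at most $l_m^24^{-l_m}$, which gives (3.2). Also $\sigma_m'b_{l_m}^{1-p}\le l_m^{p-1}4^{-\sqrt{l_m}}\to0$, which gives the smoothness.

Since $n_{m+1}/n_m\to p-1$, we have $\ln n_m=(1+o(1))\,m\ln(p-1)$. Therefore

$$\ln A_m=\Big(\frac12-\beta+o(1)\Big)\frac{m^2}2\ln(p-1)=\big(\Gamma_{p,\beta}+o(1)\big)(\ln n_m)^2 .$$

Finally, $\ln\ln\frac1t=\ln n_m+O(1)$ both for $t=k^{-1/2}$ in (3.6) and for $t=\delta^{1/2}$ in (3.5) with $m_*=m$. The assertion follows from (3.6) and (3.7). ∎

Theorems 2.5 and 3.4 together prove the criterion (1.7) and the table in Section 1. For operators with only two bounded derivatives they leave open the best constant in $\exp(c\,\Omega)$, as well as the exact loss when $\omega$ is larger than permitted in (b).

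The examples satisfy the tangential cone condition on all of $X$ with $\eta=2\bar\omega/(1-\bar\omega)$. This constant can be made arbitrarily small, since truncating $\omega$ at a positive level preserves the hypotheses of Theorem 3.4. They also satisfy

$$\langle x^\dagger-x_0,x^\dagger-x\rangle\le\tfrac{10}9\|v\|\,\|F(x)-y\|\qquad(x\in X).$$

Comparing the Tikhonov functional $\|F(x)-y^\delta\|^2+\delta\|x-x_0\|^2$ at a minimizer and at $x^\dagger$, one obtains from this inequality an error of order $O(\delta^{1/2})$. The loss in Theorem 3.4 is thus caused by the gradient iterations themselves.

## References

[1] Akaike, H.: *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*. Ann. Inst. Statist. Math. 11 (1959), 1–16.

[2] Carmon, Y., Duchi, J. C., Hinder, O. and A. Sidford: *Lower bounds for finding stationary points I*. Math. Program. 184 (2020), 71–120.

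[3] Gao, J., Lu, X. and L. Tian: *Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems*. arXiv:2611.33677 (2026).

[4] George, S. and M. Sabari: *Convergence rate results for steepest descent type method for nonlinear ill-posed equations*. Appl. Math. Comput. 294 (2017), 169–179.

[5] Gilyazov, S. F.: *Iterative solution methods for inconsistent linear equations with nonself-adjoint operators*. Moscow Univ. Comp. Math. and Cyb. 1 (1977), 8–13.

[6] Hanke, M., Neubauer, A. and O. Scherzer: *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*. Numer. Math. 72 (1995), 21–37.

[7] Jin, Q.: *Convergence rates of Landweber-type methods for inverse problems in Banach spaces*. arXiv:2411.09113 (2024).

[8] Neubauer, A. and O. Scherzer: *A convergence rate result for a steepest descent method and a minimal error method for the solution of nonlinear ill-posed problems*. Z. Anal. Anwend. 14 (1995), 369–377.

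[9] Nirenberg, L.: *On elliptic partial differential equations*. Ann. Scuola Norm. Sup. Pisa (3) 13 (1959), 115–162.

[10] Pronzato, L., Wynn, H. P. and A. A. Zhigljavsky: *Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces*. Math. Program. 107 (2006), 409–438.

[11] Scherzer, O.: *A convergence analysis of a method of steepest descent and a two-step algorithm for nonlinear ill-posed problems*. Numer. Funct. Anal. Optim. 17 (1996), 197–214.
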